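# A Worst-Case Three-Halves Law for Quadratic Avoidance Penalties in Linear Tracking MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking model predictive control (MPC) can handle unknown regions to be avoided by penalizing both the predicted outputs and an artificial steady output. This work asks how heavily the artificial output must be penalized for the closed-loop penetration to vanish, uniformly in time, as the weight $\mu$ of the predicted outputs grows. The setting is a constrained linear plant with a terminal equality constraint, a fixed target, static regions, a quadratic penalty satisfying an error bound, and globally optimal solutions.

In the worst case the answer is $\mu^{3/2}$. From any state admitting a collision-free plan, a large enough multiple of $\mu^{3/2}$ keeps the penetration $O(\mu^{-1/2})$ forever. Conversely, for one stable minimum-phase plant, every weight between $\mu$ and a small multiple of $\mu^{3/2}$ admits an environment in which the plant starts at rest in free space and penetrates by more than $1/4$.

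For convex penalties, a large enough constant multiple of $\mu$ suffices. The critical multiple is found exactly for a first-order non-minimum-phase plant whose target lies behind a wall. For every horizon, it can exceed the multiple used in the existing design.

## 1. Introduction

Tracking MPC optimizes an artificial steady state together with the predicted trajectory, which makes feasibility independent of the target (Limon et al., 2008; Krupa et al., 2024). Santos et al. (2024a) make feasibility independent of the obstacles as well. They move the obstacles into the cost, where a penalty of weight $\mu$ acts on each predicted output and on the artificial output. Their stability result, and its nonlinear extension (Santos et al., 2024b), is input-to-state stability with respect to this penalty. For avoidance itself, they appeal to the convergence of penalty methods as $\mu\to\infty$.

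That convergence concerns a single optimization problem, whereas the controller solves infinitely many. Each time a plan is shifted, the artificial output enters the horizon and its penalty is charged once more. The optimal cost can therefore increase, and small violations may accumulate. The input-to-state estimate does not exclude this, because its residual term grows with $\mu$.

Among works on soft constraints, Zafiriou and Chiou (1993) showed that closed-loop stability can limit how stiff an output penalty may be. Köhler and Zeilinger (2022) also discuss deterioration under large penalties, and obtain weight-independent bounds with a different relaxation. Zeilinger et al. (2014) obtain stability for polyhedral constraints by means of two types of slack variables. Gracia et al. (2024) soften both the trajectory and the artificial steady state, with a focus on implementation. Köhler (2026) bounds cumulative violations while keeping hard constraints on the artificial steady state.

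Among works on generalized terminal constraints, Fagiano and Teel (2013) put a large weight on the cost of the terminal steady state, together with a constraint preventing that cost from increasing. Müller et al. (2014) tune this weight online. The idea of a separate, large steady-state weight is taken from these works. Their results concern terminal and long-run performance. To our knowledge, the weight required for avoidance at all times has not been determined.

This work keeps the terminal-equality controller of Santos et al. (2024a) and changes only the total weight of the artificial output, from $2\mu$ to $w\mu$. For quadratic penalties, under the assumptions of Section 2, it proves the following.

1. A sufficiently large ratio $w$ of order $\sqrt\mu$ gives time-uniform penetration $O(\mu^{-1/2})$ from states of bounded initial cost. For convex penalties, a large constant ratio does so.
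2. The order $\sqrt\mu$ cannot be lowered in the worst case over plants and environments.
3. For a first-order plant facing a wall, the critical ratio is an explicit function of the unstable zero and the horizon. Below it, all large values of $\mu$ drive the plant deep into the wall.

Section 2 poses the problem and Section 3 states the results and proves the positive one. Section 4 draws consequences, Section 5 analyses the two examples, and Section 6 concludes.

### Notation and definitions

The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=x'Qx$, and $t_+=\max\{t,0\}$. Closed-loop signals are written $x(k)$ and predictions $x_j$. The letter $c$ denotes positive constants that may change between occurrences and never depend on $\mu$ or on time. Outside Theorem 3 and its proof, they do not depend on $w$ either.

## 2. Problem Description

Consider the constrained plant
$$
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\qquad (x(k),u(k))\in Z .
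\tag{1}
$$
Let $Z_s$ be the set of equilibria $z=(x,u)$ in $Z$, and fix $\lambda\in(0,1)$. Let $Y$ and $Y_r$ be the images of $Z$ and $\lambda Z_s$ under $[C\ \ D]$. Fix a horizon $N$, weights $Q$ and $R$, a target $y_t$, and an offset cost $V_{of}$.

**Assumption 1.** The set $Z$ is a compact convex polyhedron with $0\in\operatorname{int}Z$. The matrix $[A^{N-1}B\ \cdots\ B]$ has full row rank, $Q$ and $R$ are positive definite, and $V_{of}(\cdot,y_t)$ is finite, convex and nonnegative.

Removing the static regions to be avoided from $Y$ leaves the free set $\tilde Y$. The penalty is $F=f^2$, and $f(y)$ is called the *penetration* of $y$.

**Assumption 2.** The function $f:Y\to\mathbb R_{\ge0}$ is 1-Lipschitz and vanishes exactly on $\tilde Y$. There is $\gamma>0$ such that, for every $z_a\in\lambda Z_s$ with output $y_a$, some $\hat z_a\in\lambda Z_s$ has a free output and satisfies $\|\hat z_a-z_a\|\le\gamma f(y_a)$.

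**Remark 1.** Assumption 2 holds for $f=\operatorname{dist}(\cdot,\tilde Y)$ and every nonempty closed $\tilde Y\subseteq Y_r$, with one $\gamma$ for all such sets. This follows from Hoffman's (1952) bound: given a polyhedron $\mathcal P$ and a matrix $G$, there is $\gamma$ such that
$$
\operatorname{dist}\big(z,\{\hat z\in\mathcal P:G\hat z=y\}\big)\le\gamma\|Gz-y\|\qquad\text{for all }z\in\mathcal P,\ y\in G\mathcal P .
$$

Because the regions are not known when the controller is tuned, the weights should depend on them only through $\gamma$.

**Problem.** Determine how the weight of $F$ at the artificial output must grow with $\mu$ so that $\sup_k f(y(k))\to0$ as $\mu\to\infty$.

## 3. Control Design

A *plan* from $x$ is a tuple $\pi=(z_0,\dots,z_{N-1},z_a)$ that obeys the dynamics and satisfies
$$
x_0=x,\qquad z_j\in Z,\qquad z_a\in\lambda Z_s,\qquad x_N=x_a .
$$
For each plan, put
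$$
e_j=f(y_j),\qquad e_a=f(y_a),\qquad E=\Big(\sum_{j=0}^{N-1}e_j^2\Big)^{1/2},\qquad r=\|x-x_a\| .
$$
The plan is *collision-free* if $E=e_a=0$. For $\mu\ge1$ and $w>0$, its cost is
$$
V_N(\pi)=T(\pi)+\mu\,(E^2+w\,e_a^2),
\tag{2}
$$
where
$$
T(\pi)=\sum_{j=0}^{N-1}\big(\|x_j-x_a\|_Q^2+\|u_j-u_a\|_R^2\big)+V_{of}(y_a,y_t).
$$
On the compact set of all plans, $T$ is convex, Lipschitz, and bounded by a constant $\bar T$.

At each time the controller selects a global minimizer of (2) and applies its first input. The minimum at time $k$ is denoted by $V(k)$. All results hold for every selection of minimizers. The shifted plan $(z_1,\dots,z_{N-1},z_a,z_a)$ shows that the problem is recursively feasible.

The terminal-equality controller of Santos et al. (2024a) has $w=2$, since it penalizes both $y_a$ and the terminal output $y_N=y_a$. If only collision-free plans were allowed, shifting would give avoidance forever from any state having such a plan. The failures below are thus caused by the penalization.

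**Theorem 1 (Time-uniform avoidance).** *Let Assumptions 1 and 2 hold, and let $M>0$. There are constants $W$ and $c$, depending on $f$ only through $\gamma$, with the following property. Suppose that $V(0)\le M$ and that either*

*(i) $w\ge W\sqrt\mu$, or*

*(ii) $f$ is convex and $w\ge W$.*

*Then, for all $k\ge0$ and $K\ge1$,*
$$
V(k)\le c,\qquad f(y(k))\le \frac{c}{\sqrt\mu},
\tag{3}
$$
$$
\sum_{k=0}^{K-1}\Big(\|x(k)-x_a(k)\|^2+\mu F(y(k))\Big)\le c+\frac{cK}{\mu w^2}.
\tag{4}
$$

The choice $M=\bar T$ covers every state that has a collision-free plan.

**Theorem 2 (Necessity of the square root).** *There are a constant $c_0>0$ and a square, minimal, stable, minimum-phase plant, with fixed data satisfying Assumption 1 for $N=2$, such that the following holds. Whenever $1\le w\le c_0\sqrt\mu$, there is a closed set $\tilde Y\subseteq Y_r$ containing the target for which the closed loop with $f=\operatorname{dist}(\cdot,\tilde Y)$, started at rest at a suitable free output, satisfies*
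$$
\sup_k f(y(k))>\tfrac14 .
$$

The constant in Theorem 1(ii) cannot be replaced by 2. For $\zeta>1$ and $Q,R,\kappa,y_t>0$, consider
$$
x^+=x+u,\qquad y=x-\frac{u}{\zeta-1},\qquad f(y)=y_+,\qquad V_{of}=\kappa(y_a-y_t)^2 .
\tag{5}
$$
This plant has a zero at $\zeta$, and its target lies behind the wall $y=0$.

**Theorem 3 (Critical ratio at a wall).** *Fix $N\ge1$ and $w,d>0$, and let $x(0)\in[-d,0]$. Suppose that $\lambda Z$ contains a sufficiently large ball about the origin, of radius independent of $\mu$. Put*
$$
w^*=\frac{\zeta+1}{(\zeta-1)(\zeta^{2N-1}+1)} .
$$
*For all sufficiently large $\mu$, the closed loop for (5) satisfies:*

*(i) if $w<w^*$, then $\sup_k f(y(k))>d$;*

*(ii) if $w>w^*$, then $\sup_k f(y(k))\le c/\sqrt\mu$.*

The exponent in Theorems 1 and 2 can be read as follows. Shifting a plan saves a tracking cost of order $r^2$ and adds the penalty $\mu e_a^2$. Near a steady state, optimality limits $e_a$ to about $r/w$. The two effects balance when $w^2$ is of order $\mu$.

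Theorem 1 rests on four lemmas. All lemmas are proved in the Appendix. Lemmas 1 to 4 are stated under Assumptions 1 and 2, and $q$ is the smallest eigenvalue of $Q$.

**Lemma 1 (Local steering).** *There is $r_0>0$ such that, if $z_a\in\lambda Z_s$ and $r=\|x-x_a\|\le r_0$, then:*

*(a) some plan from $x$ ends at $z_a$ and has $\|z_j-z_a\|\le cr$ for all $j$;*

*(b) if $\pi$ is any plan from $x$ ending at $z_a$, and $\hat z_a\in\lambda Z_s$ satisfies $\|\hat z_a-z_a\|\le r_0$, then some plan $\hat\pi$ from $x$ ends at $\hat z_a$ and has $\|\hat\pi-\pi\|\le c\|\hat z_a-z_a\|$.*

**Lemma 2 (Artificial penetration).** *There are $w_0\ge1$ and $\eta\in(0,qr_0^2/4]$ such that, for $w\ge w_0$, every optimal plan with $r\le r_0$ and cost at most $\eta w$ satisfies*
$$
e_a\le\frac cw\Big(E+\frac1\mu\Big),\qquad
e_a\le\frac cw\Big(r+\frac1\mu\Big),\qquad
E\le c\Big(r+\frac1{\mu w}\Big).
\tag{6}
$$

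**Lemma 3 (Quadratic growth).** *Let $f$ be convex, and let $\Phi$ be either $V_N$ or $V_N-T$. If $\pi^*$ minimizes $\Phi$ over a convex set of plans, then every $\pi$ in that set satisfies*
$$
\Phi(\pi)-\Phi(\pi^*)\ge\mu\sum_{j=0}^{N-1}(e_j-e_j^*)^2+\mu w(e_a-e_a^*)^2 .
$$

In the next lemma and the proof that follows it, $r$, $e_j$, $e_a$ and $E$ refer to the plan selected at time $k$.

**Lemma 4 (Decrease inequalities).** *(a) It always holds that*
$$
V(k+1)\le V(k)-qr^2-\mu e_0^2+\mu e_a^2 .
$$
*(b) If $f$ is convex, then*
$$
U(k)=V(k)+\mu\sum_{j=0}^{N-1}\frac{e_j^2}{2(N-j)}
$$
*satisfies*
$$
U(k+1)\le U(k)-qr^2-\mu e_0^2-\frac{\mu E^2}{4N^2}+2\mu e_a^2 .
$$

**Proof (Theorem 1).** Let $U=V$ in case (i), and take $U$ from Lemma 4(b) in case (ii). In both cases $V\le U\le\frac32V$. We first show that, for large $W$, the condition $V(k)\le\eta w$ implies
$$
U(k+1)\le U(k)-\frac q2r^2-\mu e_0^2+\frac{c}{\mu w^2}.
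\tag{7}
$$

If $r>r_0$, then $2\mu e_a^2\le2V(k)/w\le2\eta\le qr^2/2$, and (7) follows from Lemma 4.

If $r\le r_0$, then (6) gives both
$$
\mu e_a^2\le\frac{c\mu r^2}{w^2}+\frac c{\mu w^2}
\qquad\text{and}\qquad
2\mu e_a^2\le\frac{c\mu E^2}{w^2}+\frac c{\mu w^2}.
$$
In case (i), use the first inequality and require $c/W^2\le q/2$. In case (ii), use the second and require $c/W^2\le1/(4N^2)$. This proves (7).

Now put $\bar U=\max\{3M/2,\bar T+1\}$ and require $\eta W\ge\bar U$. We prove $U(k)\le\bar U$ by induction. It holds at $k=0$. If it holds at $k$, then (7) applies, and only the case $U(k+1)>U(k)$ needs attention.

In that case, (7) forces $r^2\le c/(\mu w^2)$, so $r\le r_0$ for large $W$. By (6), both $E$ and $e_a$ are at most $c/(w\sqrt\mu)$. Hence $U(k)\le\bar T+c/w$. One more use of (7) gives $U(k+1)\le\bar T+c/w\le\bar T+1$ for large $W$.

Thus $\mu F(y(k))\le V(k)\le\bar U$ for all $k$, which proves (3). Summing (7) proves (4). ∎

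## 4. Controller Properties

**Property 1 (Three-halves law).** Let $\Delta(\mu,w)$ be the supremum of $f(y(k))$ over all nonempty closed $\tilde Y\subseteq Y_r$ with $f=\operatorname{dist}(\cdot,\tilde Y)$, all closed loops whose initial state has a collision-free plan, and all times. By Remark 1 and Theorem 1, every design satisfying Assumption 1 has
$$
\Delta(\mu,w)\le c\,\mu^{-1/2}\qquad\text{if }\ w\mu\ge W\mu^{3/2}.
$$
The design of Theorem 2 has
$$
\Delta(\mu,w)>\tfrac14\qquad\text{if }\ \mu\le w\mu\le c_0\,\mu^{3/2}.
$$

**Property 2 (Avoidance with a margin).** Suppose that the true regions are enlarged before the penalty is formed, so that $f\ge\delta>0$ on them. Under the hypotheses of Theorem 1, any $\mu>c^2/\delta^2$ keeps the output outside the true regions at every sampling instant.

**Property 3 (Changing regions and targets).** The constraints involve neither $f$ nor $y_t$, so changing them preserves feasibility. Bound (3) survives any number of changes of the regions, provided that the hypotheses on $f$ hold with a common $\gamma$ and a collision-free plan exists after each change. Indeed, Theorem 1 then restarts with $M=\bar T$.

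For a finite sequence of targets, take $\bar T$ common to all of them. Each switch raises $V$ by at most $\bar T$. Hence (3) holds with constants depending on these targets and on the number of switches.

**Property 4 (Unsquared penalties).** The need for a growing ratio comes from squaring. Suppose that the avoidance term in (2) is replaced by $\mu(\sum_je_j+we_a)$, and let $V(k)\le M$. For a large constant $w$, we have $\mu e_a\le M/w\le\min\{qr_0^2,r_0/\gamma\}$.

If $r\le r_0$, then Lemma 1(b) and optimality give $\mu we_a\le c\mu e_a$, so $e_a=0$. If $r>r_0$, then $\mu e_a\le qr^2$. In both cases shifting gives $V(k+1)\le V(k)-\mu f(y(k))$. Therefore $V(0)\le M$ implies $\sum_kf(y(k))\le M/\mu$.

## 5. Examples

The two examples are treated analytically and prove Theorems 2 and 3.

### 5.1. Crossing corridors

In this example the controller always schedules a violation for the next step and then postpones it. Each postponement slightly enlarges the planned violation, until a large one is carried out.

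Let $u=(s,b,h)\in\mathbb R^3$, let $x(k)=(u(k-1),u(k-2))$, and let
$$
y(k)=\begin{bmatrix}s(k-2)+h(k)\\ s(k)-s(k-2)+b(k-2)\\ 15h(k-1)+5h(k-2)\end{bmatrix}.
$$
The plant is stable and controllable in two steps. It is observable because the coefficient of $u(k-2)$ is invertible. Its transfer matrix has determinant $(15z+5)/z^6$, so its only invariant zero is $-1/3$. A constant input gives the output $(s+h,b,20h)$.

Take $N=2$, $Q=I$, $R=I$, $Z=[-20,20]^9$, $\lambda=0.9$ and $y_t=0$. Take $V_{of}=7\|u_a\|^2$, which is a positive definite quadratic form in $y_a$. The terminal constraint forces $u_0=u_1=u_a$, so a plan is a single vector $(s,b,h)\in[-18,18]^3$.

Let $\tau_0$ be a small absolute constant, and put
$$
\tau=\tau_0/w^2,\qquad c_0=\sqrt{\tau_0/20}.
$$
The hypothesis $1\le w\le c_0\sqrt\mu$ gives $20/\mu\le\tau\le\tau_0$. All $O(\cdot)$ terms for this example have absolute constants.

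Let $\Lambda_1$ and $\Lambda_2$ be the lines through the origin of $\mathbb R^2$ with unit normals $n_1=(0,1)$ and $n_2=(\cos\tau,\sin\tau)$. The free set is $\tilde Y=\Gamma\times\{0\}\subset Y_r$. Here $\Gamma$ consists of the parts of both lines within distance 10 of the origin, the two points $P_\pm=(\pm1,9\mp1)$, and three points
$$
P_0=(4,-2)+O(1/\mu),\qquad P_1=(4,-4)+O(1/\mu),\qquad P_2=(2,-2)+O(1/\mu),
\tag{8}
$$
which are fixed below.

Suppose that the last two inputs were $u(k-i)=(s_i,0,h_i)$, $i=1,2$. Write $\nu_i=(s_i,h_i)$ and $\nu=(s,h)$. The first two coordinates of $y_0$ and $y_1$ are
$$
p_0=(s_2+h,\ s-s_2),\qquad p_1=(s_1+h,\ s-s_1).
$$
Define
$$
J(\nu)=\operatorname{dist}(p_0,\Gamma)^2+\operatorname{dist}(p_1,\Gamma)^2+(15h+5h_1)^2+400wh^2+T(\nu)/\mu,
$$
where $T(\nu)=2\|\nu-\nu_1\|^2+\|\nu-\nu_2\|^2+7\|\nu\|^2$. Since $f(y_a)\ge20|h|$,
$$
V_N/\mu-(15h_1+5h_2)^2\ge J(\nu)+10b^2/\mu,
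$$
with equality if $b=0$ and $|s+h|\le10$. Every optimal plan therefore satisfies
$$
J(\nu)+10b^2/\mu\le J(\hat\nu)\qquad\text{whenever }|\hat s|+|\hat h|\le10 .
\tag{9}
$$

A *branch* of $J$ is the strictly convex quadratic obtained by replacing each occurrence of $\Gamma$ with one full line or one isolated point. Let $J_{ij}$ be the branch $(\Lambda_i,\Lambda_j)$. It is a quadratic form in $(\nu,\nu_1,\nu_2)$.

**Lemma 5 (Growing oscillation).** *For small $\tau_0$, there are $\rho\in(1,1+\tau)$ and $g=(1,\chi)$, with $\chi=(1+O(\tau))/(400w+151)$, such that the following holds for $(\nu_1,\nu_2)=(-\rho g,g)$. The minimizer of $J_{12}$ is $\rho^2g$, its minimum $m$ lies in $[0.99,1.01]$, and the minima of $J_{11}$, $J_{21}$ and $J_{22}$ are strictly larger than $m$.*

**Proof (Theorem 2).** Put $\omega_k=(-\rho)^kg/\mu$. Start at rest with input $(4,0,0)$, whose output is free.

*Step 1: choice of the points (8).* We prescribe the decisions $(2,0)$, $\omega_1$ and $\omega_2$ at times 0, 1 and 2. The gradient of $\|p_0-P\|^2$ with respect to $\nu$ is an invertible affine function of $P$. Choosing $P$ therefore sets the linear term of a branch freely.

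- At time 0, choose $P_0$ so that $(2,0)$ minimizes the branch $(P_0,P_0)$.
- At time 2, the history is $(\nu_1,\nu_2)=(\omega_1,(2,0))$. Let $h^*$ be the second coordinate of $\omega_2$, and let $J_{1j}^*$ be the branch $J_{1j}$ for the history $(\omega_1,\omega_0)$. Choose $P_2$ so that, for $j=1,2$, the branch $(P_2,\Lambda_j)$ equals
$$
J_{1j}^*(\nu)+(h-h^*)^2+\text{const},
\tag{10}
$$
with the same constant for both $j$. This is possible because the quadratic parts agree, and so do the terms involving $p_1$.
- At time 1, choose $P_1$ so that $\omega_1$ minimizes the branch $(P_1,P_2)$.

Since $w\chi=O(1)$, these points satisfy (8).

*Step 2: the prescribed decisions are taken.* Each prescribed decision has $\mu J=T+O(1/\mu)$, and hence $J=O(1/\mu)$. By (9), the quantities $|h|$, $\operatorname{dist}(p_0,\Gamma)$ and $\operatorname{dist}(p_1,\Gamma)$ of an optimal plan are $O(\mu^{-1/2})$. Up to errors of that order, only the following cases remain.

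| Time | Possible $s$ | $T$, up to a constant | Corresponding values |
|---|---|---|---|
| 0 | $4,\ 2,\ 0$ | $10s^2-24s$ | $64,\ -8,\ 0$ |
| 1 | $2,\ 0$ | $10s^2-16s$ | $8,\ 0$ |
| 2 | $2,\ 0$ | $10s^2-4s$ | $32,\ 0$ |

Since $\mu J\ge T$ and $\mu\ge20/\tau_0$ is large, an optimal decision lies within $O(\mu^{-1/2})$ of the prescribed one.

At times 0 and 1, this identifies the active branch as the one used in Step 1. At time 2, the active branch is one of (10). By Lemma 5 and homogeneity, the smaller of these two branches is minimized only at $\omega_2$. Thus (9) forces the prescribed decision, with $b=0$, at all three times.

*Step 3: growth or penetration.* Let $k\ge3$, let the history be $(\omega_{k-1},\omega_{k-2})$, and suppose that $\alpha=\rho^{k-2}/\mu\le0.7$. For $\nu=\omega_k$, the projections of $p_0$ and $p_1$ onto the lines belong to $\Gamma$. Hence, by (9) and Lemma 5, every optimal plan has
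$$
J+10b^2/\mu\le m\alpha^2\le1.01\alpha^2 .
$$
It follows that $|h|\le0.051\alpha$ and $\operatorname{dist}(p_i,\Gamma)\le1.01\alpha$. The first coordinates of $p_0$ and $p_1$ therefore have modulus in $[0.94\alpha,1.06\alpha]$. Those of their nearest points in $\Gamma$ have modulus at most $2.07\alpha<1.5$, which excludes $P_0$, $P_1$ and $P_2$. Two cases remain.

(a) Both nearest points lie on the lines. Lemma 5 then forces $\nu=\omega_k$, $b=0$ and $J=m\alpha^2$.

(b) One nearest point is $P_+$ or $P_-$. Then $2.07\alpha\ge1$, so $\alpha\ge0.48$. The second coordinates of $p_0$ and $p_1$ differ by $(1+\rho)\alpha$, so that of $p_0$ lies in $[5,13]$. Consequently,
$$
\operatorname{dist}(p_0,\Lambda_1)\ge5,\qquad
\operatorname{dist}(p_0,\Lambda_2)\ge0.45\cos\tau-13\sin\tau>\tfrac14 .
$$
Every isolated point is at distance at least $1-1.06\cdot0.7>\frac14$ from $p_0$. Thus $f(y(k))>\frac14$.

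*Step 4: case (b) occurs.* Otherwise $\alpha$ is multiplied by $\rho\in(1,1.01)$ at every step, and eventually lies in $[0.69,0.7]$. Comparing $p_0$ and $p_1$ with $P_\pm$, the decision $\hat\nu=(9,0)$ then has
$$
J(\hat\nu)\le4(0.31)^2+25h_1^2+O(1/\mu)<0.4<m\alpha^2 .
$$
By (9), case (a) is impossible at that time. ∎

**Remark 2.** The free set may be given a nonempty interior. Replace $\tilde Y$ by its closed $\delta$-neighborhood. As $\delta\to0$, the penalties converge uniformly and the set of decisions stays fixed. Limits of closed-loop trajectories on a finite interval are therefore closed-loop trajectories for $\tilde Y$. Since case (b) occurs by a fixed time, the penetration still exceeds $1/4$ for all small $\delta$, depending on $\mu$ and $w$.

### 5.2. Inverse response in front of a wall

For the plant (5), put $a=1/\zeta$ and $\beta=1/(\zeta-1)=a/(1-a)$. Then $y_a=x_N$ and $x_j=(1-a)y_j+ax_{j+1}$, so
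$$
x_i=(1-a)\sum_{j=i}^{N-1}a^{j-i}y_j+a^{N-i}y_a .
\tag{11}
$$
Define
$$
H=\frac{1-a^{2N}}{1+a}+\frac{a^{2N}}{(1-a)w}.
$$
Rearranging shows that $H>1$ for $w<w^*$ and $H<1$ for $w>w^*$.

First drop the constraints involving $Z$. The cost is then strictly convex and coercive, so the minimizer is unique and continuous in $x$. For $|x|\le d$, comparison with the plan that stays at $x$ bounds $y_j$ and $y_a$ from above, uniformly in $\mu\ge1$. Identity (11) then bounds them from below, and so bounds the whole plan. If $\lambda Z$ contains a large enough ball, the constraints are therefore inactive for $|x|\le d$.

**Lemma 6 (Forward drift).** *The optimal first input is positive for $x\in[-d,0]$. If $H>1$ and $\mu$ is large, it is positive on all of $[-d,d]$.*

**Proof (Theorem 3).** (i) By Lemma 6 and continuity, the input has a positive lower bound on $[-d,d]$. Hence $x(k)>d$ at some time $k$. The closed loop remains in the compact set $Z$, so iterating $x(k)=(1-a)y(k)+ax(k+1)$ gives
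$$
x(k)=(1-a)\sum_{j\ge0}a^jy(k+j).
$$
This is a weighted average of outputs, so some output exceeds $d$.

(ii) Let $|x|\le d$. Without the constraints involving $Z$, the quantity $E^2+we_a^2$ is minimized by a plan with penetrations
$$
e_j^*=\frac{a^jx_+}{H},\qquad e_a^*=\frac{a^Nx_+}{(1-a)wH}.
$$
For $x\le0$, this is the plan that stays at $x$. For $x>0$, it is the plan with these outputs. They satisfy (11) with $i=0$, and they attain equality in the Cauchy–Schwarz bound
$$
x^2\le(1-a)H\,(E^2+we_a^2).
$$

The tracking cost of this plan is bounded. By optimality and Lemma 3, whose proof does not use $Z$, the penetrations of the selected plan differ from $e_j^*$ and $e_a^*$ by at most $c/\sqrt\mu$. In particular,
$$
y_0\le x_+/H+c/\sqrt\mu .
\tag{12}
$$

Put $\varrho=\big(1-(1-a)/H\big)/a$. Since $1-a<H<1$, we have $0<\varrho<1$. Identity (11) with $i=1$ gives
$$
x_1\le\varrho x_++c/\sqrt\mu .
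$$
For the lower bound, Lemma 6 gives $x_1>x$ when $x\le0$, and (12) gives $x_1\ge\varrho x-c/\sqrt\mu$ when $x>0$.

For large $\mu$, the interval $[-d,\ c/((1-\varrho)\sqrt\mu)]$ is thus invariant and contained in $[-d,d]$. The claim follows from (12). ∎

For every horizon, $w^*\to\infty$ as $\zeta\downarrow1$. For instance, take $N=50$ and a sampling time of $0.01$ s, the values in the aerial-vehicle example of Santos et al. (2024a). A plant (5) with a right-half-plane zero near 1 rad/s has $\zeta\approx1.01$ and $w^*\approx55$, far above $w=2$.

## 6. Conclusions

In tracking MPC with a terminal equality constraint and a quadratic avoidance penalty, increasing a common penalty weight does not ensure avoidance over unbounded time. The artificial output needs its own weight. Under Assumptions 1 and 2, and from states with a collision-free plan, order $\mu^{3/2}$ is sufficient and is necessary in the worst case. Order $\mu$ suffices for convex penalties. The correction changes one coefficient of the cost and leaves the feasible set untouched.

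The results assume an exact model and global minimizers. They concern avoidance at the sampling instants and do not assert convergence to the target. The lower bound uses a short horizon and a narrow free set chosen after the weights. Whether a smaller exponent suffices for smooth, well-separated obstacles remains open.

## Appendix. Proof of Lemmas 1 to 6

**Proof (Lemma 1).** Since $\lambda Z+(1-\lambda)Z=Z$, there is $\delta>0$ such that the $\delta$-ball about every point of $\lambda Z_s$ lies in $Z$. By the rank condition, there is $L$ such that, ignoring constraints, any $x$ can be steered in $N$ steps to any equilibrium $z_b$ with $\|z_j-z_b\|\le L\|x-x_b\|$.

Put $r_0=\delta/(2L+1)$. If $r\le r_0$ and $\|z_b-z_a\|\le r_0$, this trajectory stays within $\delta$ of $z_a$, and hence in $Z$. Taking $z_b=z_a$ proves (a).

For (b), assume $\hat z_a\ne z_a$, and put $t=\|\hat z_a-z_a\|/r_0\le1$ and $z_b=z_a+(\hat z_a-z_a)/t$. Then $z_b$ is an equilibrium at distance $r_0$ from $z_a$. Let $\pi_b$ be the above trajectory to it. The combination $\hat\pi=(1-t)\pi+t\pi_b$ obeys the dynamics, stays in $Z$, and ends at $\hat z_a$. Since $Z$ is bounded, $\|\hat\pi-\pi\|\le ct$. ∎

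**Proof (Lemma 2).** Take $\eta=\min\{qr_0^2/4,\ r_0^2/\gamma^2\}$. Then $e_a^2\le\eta/\mu$, so $\gamma e_a\le r_0$. Assumption 2 and Lemma 1(b) give a plan within $ce_a$ of the optimal one whose artificial output is free. Optimality and the Lipschitz bounds yield
$$
\mu(E^2+we_a^2)\le ce_a+\mu(E+ce_a)^2 .
$$
If $e_a>0$, this reads $(w-c^2)e_a\le2cE+c/\mu$. The first bound in (6) follows for large $w$, and it is trivial if $e_a=0$.

Next, compare with the plan of Lemma 1(a) that ends at the same $z_a$. The offset cost and the artificial penalty cancel, leaving
$$
\mu E^2\le cr^2+\mu N(e_a+cr)^2 .
$$
Thus $E\le c(r+e_a)$. Insert this in the first bound and absorb the term $ce_a/w$ to obtain the second. Insert the second in $E\le c(r+e_a)$ to obtain the third. ∎

**Proof (Lemma 3).** Since $f$ is convex and nonnegative, for $t\in(0,1)$,
$$
f((1-t)y^*+ty)^2\le(1-t)f(y^*)^2+tf(y)^2-t(1-t)\big(f(y)-f(y^*)\big)^2 .
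$$
Apply this to each penalty term in $\Phi(\pi^*)\le\Phi((1-t)\pi^*+t\pi)$, using also the convexity of $T$ if $\Phi=V_N$. Divide by $t$ and let $t\to0$. ∎

**Proof (Lemma 4).** The shifted plan loses the first stage cost and the penalty $\mu e_0^2$. It gains one stage at $z_a$, whose only cost is $\mu e_a^2$. This proves (a).

For (b), put $e_N=e_a$, and let $e_j^+$ be the penetrations selected at time $k+1$. Applying Lemma 3 to the shifted plan improves (a) to
$$
V(k+1)\le V(k)-qr^2-\mu e_0^2+\mu e_a^2-\mu\sum_{j=0}^{N-1}(e_{j+1}-e_j^+)^2 .
$$
For $0<\theta<1$ and all real $t$ and $e$,
$$
\theta t^2-(e-t)^2\le\frac{\theta}{1-\theta}\,e^2 .
$$
Use this with $\theta=1/(2(N-j))$, $t=e_j^+$ and $e=e_{j+1}$. The result is
$$
U(k+1)-U(k)\le-qr^2-\mu e_0^2+\mu e_a^2+\mu\sum_{j=1}^{N}\frac{e_j^2}{2(N-j)+1}-\mu\sum_{j=0}^{N-1}\frac{e_j^2}{2(N-j)} .
$$
In the difference of the two sums, $\mu e_N^2$ has coefficient 1, and every other $\mu e_j^2$ has coefficient at most $-1/(4N^2)$. ∎

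**Proof (Lemma 5).** Put $\theta=10\rho^2+2\rho-1$ and
$$
\xi=(\rho-\rho^2\chi)\cos\tau-(\rho^2+\rho)\sin\tau .
$$
The gradient of $J_{12}$ vanishes at $\rho^2g$ exactly when
$$
\rho^2-1+\theta/\mu-\xi\sin\tau=0,
\tag{13}
$$
$$
\chi\,\big(225\rho^2-75\rho+400w\rho^2+\theta/\mu\big)=\xi\cos\tau .
\tag{14}
$$

For $\rho\in[1,1+\tau]$, equation (14) is linear in $\chi$. Its solution is continuous in $\rho$ and equals $(1+O(\tau))/(400w+151)$. For small $\tau_0$, it follows that $1/(600w)\le\chi\le1/500$ and $0.9\le\xi\le1.1$.

At $\rho=1$, the left side of (13) is at most $11\tau/20-0.9\sin\tau<0$. At $\rho=1+\tau$, it is at least $2\tau-1.1\tau>0$. Hence (13) has a root in between. Fix this $\rho$ and the corresponding $\chi$.

Let $\bar J_{12}$ and $\bar J_{21}$ be obtained from $J_{12}$ and $J_{21}$ by setting $\tau=0$, $\rho=1$ and $1/\mu=0$, while keeping $\chi$ and $w$:
$$
\bar J_{12}=(s-1)^2+(h-1)^2+(15h-5\chi)^2+400wh^2,
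$$
$$
\bar J_{21}=(s+1)^2+(h+1)^2+(15h-5\chi)^2+400wh^2 .
$$
Their minima are, respectively,
$$
1+25\chi^2-\frac{(1+75\chi)^2}{400w+226}
\qquad\text{and}\qquad
1+25\chi^2-\frac{(1-75\chi)^2}{400w+226}.
$$
Both lie in $[0.997,1.001]$, and the second exceeds the first by
$$
\frac{300\chi}{400w+226}\ge\frac1{1300\,w^2}.
$$

Each of $J_{12}$, $J_{21}$, $\bar J_{12}$ and $\bar J_{21}$ exceeds 2 outside the box $|s|\le3$, $|h|\le1$. On that box, the barred and unbarred functions differ by $O(\tau)$, because the term $400wh^2$ is common to both. Their minima therefore differ by $O(\tau_0/w^2)$. For small $\tau_0$, this gives $m\in[0.99,1.01]$ and $\min J_{21}>m$.

Finally, $p_0-p_1=(1+\rho)(1,-1)$ for every decision. Thus, for $i=1,2$,
$$
J_{ii}\ge\tfrac12\big(n_i'(p_0-p_1)\big)^2\ge2(1-\sin2\tau)>m .\qquad∎
$$

**Proof (Lemma 6).** Take $x_1,\dots,x_N$ as the variables. The optimality conditions are
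$$
Q(x_j-x_N)+R(u_{j-1}-u_j)+\mu\big[(1+\beta)e_j-\beta e_{j-1}\big]=0,\qquad 1\le j<N,
\tag{15}
$$
$$
Q\sum_{j<N}(x_N-x_j)+Ru_{N-1}+\kappa(x_N-y_t)+\mu\,(we_a-\beta e_{N-1})=0 .
\tag{16}
$$

Let $x\le0$. The plan that stays at $x$ violates (16), so the optimal cost is below $\kappa(x-y_t)^2$. This forces $x_N>x$.

Suppose that $u_0\le0$. Whenever $u_{j-1}\le0$ and $x_j\le x$, equation (15) gives $Ru_j<\mu(1+\beta)e_j$. If $u_j$ were nonnegative, then $y_j=x_j-\beta u_j\le0$ and $e_j=0$, contradicting this inequality. By induction all inputs are nonpositive, which contradicts $x_N>x$. Hence $u_0>0$.

Now let $H>1$. By continuity, it suffices to exclude $u_0=0$ on $(0,d]$ for large $\mu$. Suppose that such states exist along a sequence $\mu\to\infty$. Divide each optimal plan by $\sigma=\max_{j\le N}|x_j|>0$ and pass to a convergent subsequence, marking limits with hats. Then $\hat u_0=0$ and $\hat e_0=\hat x_0\ge0$. Dividing (15) and (16) by $\mu\sigma$, and using $y_t>0$, gives
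$$
\hat e_j=a^j\hat x_0\quad(j<N),\qquad w\hat e_a\ge\frac{a^N\hat x_0}{1-a}.
$$

If $\hat x_0>0$, all limiting outputs are positive and equal their penetrations. Identity (11) then gives $\hat x_0\ge H\hat x_0$, a contradiction.

If $\hat x_0=0$, then $\hat y_j\le0$, that is, $\hat u_j\ge\hat x_j/\beta$, for all $j<N$. The limiting states are therefore nonnegative and nondecreasing, with $\hat x_N=1$. Let $j\ge1$ be the first index with $\hat u_j>0$. Then $\hat x_j=0$ and $\hat y_j<0$, so $e_j=0$ far along the sequence. Equation (15) gives
$$
Q(x_j-x_N)+R(u_{j-1}-u_j)\ge0 .
$$
Dividing by $\sigma$ and taking the limit yields $-Q-R\hat u_j\ge0$, again a contradiction. ∎

## References

Fagiano, L., Teel, A. R. (2013). Generalized terminal state constraint for model predictive control. *Automatica* 49. See also arXiv:1207.0788.

Gracia, V., Krupa, P., Limon, D., Alamo, T. (2024). Implementation of soft-constrained MPC for tracking using its semi-banded problem structure. arXiv:2403.04601.

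Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Köhler, J. (2026). Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843.

Köhler, J., Zeilinger, M. N. (2022). A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

Krupa, P., Köhler, J., Ferramosca, A., Alvarado, I., Zeilinger, M. N., Alamo, T., Limon, D. (2024). Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157.

Limon, D., Alvarado, I., Alamo, T., Camacho, E. F. (2008). MPC for tracking piecewise constant references for constrained linear systems. *Automatica* 44.

Müller, M. A., Angeli, D., Allgöwer, F. (2014). On the performance of economic model predictive control with self-tuning terminal cost. *Journal of Process Control* 24.

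Santos, M. A., Ferramosca, A., Raffo, G. V. (2024a). Set-point tracking MPC with avoidance features. *Automatica* 159. arXiv:2307.10871.

Santos, M. A., Ferramosca, A., Raffo, G. V. (2024b). On the stability of a nonlinear MPC scheme for avoidance. *IEEE Control Systems Letters* 8.

Zafiriou, E., Chiou, H.-W. (1993). Output constraint softening for SISO model predictive control. Technical Report 93-13, Institute for Systems Research, University of Maryland.

Zeilinger, M. N., Morari, M., Jones, C. N. (2014). Soft constrained model predictive control with robust stability guarantees. *IEEE Transactions on Automatic Control* 59.
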